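# A Short Convergence Proof for a Decomposition Algorithm for Multiclass Kernel-based Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Niu and Yuan's global convergence theorem for their decomposition method for Crammer and Singer's multiclass model. No estimate of the decrease per iteration is needed. One chain of inequalities shows that an accumulation point is optimal in the variables of one sample, and the working set selection rule makes this sample the worst violator of the KKT conditions. The theorem is obtained for every working set size, and Mercer's condition is removed. The practical selection rule is covered by the same proof.

## 1 Introduction

Consider $l$ training samples $(\mathbf{x}_i,y_i)$ with labels $y_i\in\{1,\dots,m\}$. Crammer and Singer [3] obtain a multiclass classifier from one quadratic program, which has a block of $m$ variables for each sample. A decomposition method solves this program by optimizing a few blocks, the working set, at a time. Niu and Yuan [8] choose these blocks by a first order score $\ell$. Their main theorem [8, Theorem 2.3] says that either the method stops at a KKT point or all its accumulation points are KKT points. This work simplifies the proof of that theorem.

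The related convergence arguments are of two kinds. The first kind bounds the progress of every iteration from below. Niu and Yuan do this by solving a linear program, bounding the norm of its solution and the curvature of the objective function, and optimizing a steplength. They then sum the resulting inequalities. The quantity $-\ell_i$ is now known as a block Frank–Wolfe gap, and the same type of estimate underlies the analyses of Lacoste-Julien et al. [5] and Osokin et al. [9]. List and Simon [7] and Beck, Pauwels and Sabach [1] give general quantitative frameworks for working set and greedy methods. Konnov [4] treats a related method without a Lipschitz constant, by bounding an Armijo steplength away from zero. Such estimates can give rates, but the theorem in question does not require one.

The second kind passes to the limit along a subsequence, in the tradition of Zangwill [11]. List and Simon [6] give a general asymptotic theorem for convex quadratic programs under three conditions on the selection rule. The closest argument to ours is that of Chen, He, Li and Zhang [2] for the maximum block improvement method; see also Razaviyayn, Hong and Luo [10, Theorem 3]. However, that method solves the subproblem of every block and takes the best result. The rule in [8] is designed to avoid this cost, and does not guarantee the best improvement.

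We borrow the limiting comparison used in [2, 10], but apply it to only one block. This suffices because the ordering of the scores survives in the limit: if the block with the worst score is optimal, all scores vanish. The tools are classical. Our contribution is to show that they make the quantitative part of the proof in [8] unnecessary.

Section 2 states the algorithm and gives the complete proof, which relies on no result from the works above. Section 3 treats the practical selection rule. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 The Decomposition Algorithm and Its Convergence

Let $K$ be the symmetric $l\times l$ kernel matrix and let $\beta>0$. Write $\alpha=(\alpha_1,\dots,\alpha_l)$ with $\alpha_i\in\mathbb{R}^m$. The training problem is

$$\min_{\alpha\in\Omega}\ f(\alpha)=\frac12\sum_{i,j=1}^l K_{i,j}\,\alpha_i^T\alpha_j-\beta\sum_{i=1}^l\alpha_{i,y_i}, \tag{2.1}$$

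where $\Omega=\Omega_1\times\dots\times\Omega_l$ and, with $\delta$ the Kronecker symbol,

$$\Omega_i=\Big\{w\in\mathbb{R}^m:\ \sum_{r=1}^m w_r=0,\quad w_r\le\delta_{y_i,r}\ \text{ for all } r\Big\}.$$

Each $\Omega_i$ is a simplex, so $\Omega$ is compact. Put $F_{i,r}=\partial f/\partial\alpha_{i,r}$. A point $\alpha\in\Omega$ is a KKT point if there are multipliers $v_i$ and $u_{i,r}$ such that

$$F_{i,r}(\alpha)-v_i+u_{i,r}=0,\qquad u_{i,r}\ge0,\qquad u_{i,r}(\delta_{y_i,r}-\alpha_{i,r})=0\qquad\forall\, i,r. \tag{2.2}$$

### 2.1 The Decomposition Framework

The method of [8] is restated in Algorithm 1. The subproblem objective written out in [8] differs from the one in Step 1 only by an additive constant.

> **Algorithm 1** Decomposition Framework
>
> **Step 0. Initialization.** Take $1\le n_{\mathcal B}\le l$, a point $\alpha^{(0)}\in\Omega$ and any initial working set $\mathcal B^{(0)}$. Set $k=0$.
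>
> **Step 1. Subproblem Solution.** Let $\alpha^{(k+1)}$ be any minimizer of $f$ over $\{\alpha\in\Omega:\ \alpha_i=\alpha_i^{(k)}\text{ for all } i\notin\mathcal B^{(k)}\}$. Increase $k$ by one.
>
> **Step 2. Working Set Selection.** Apply the selection rule at $\alpha^{(k)}$. It either stops the method or returns $\mathcal B^{(k)}$, in which case go to Step 1.

The current point is feasible for its own subproblem, so $f(\alpha^{(k)})$ is nonincreasing.

### 2.2 The Working Set Selection Rule

The score of sample $i$ is

$$\ell_i(\alpha)=\sum_{r=1}^m\Big(F_{i,r}(\alpha)-\max_s F_{i,s}(\alpha)\Big)\big(\delta_{y_i,r}-\alpha_{i,r}\big). \tag{2.3}$$

In [8, (2.12)] the classes attaining the maximum are left out of the sum. Their terms are zero, so the two definitions agree. Formula (2.3) shows that $\ell_i$ is continuous and that each of its terms is nonpositive on $\Omega$.

> **Algorithm 2** Basic Selection Rule
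>
> If $\ell(\alpha^{(k)})=0$, stop. Otherwise let $\mathcal B^{(k)}$ consist of $n_{\mathcal B}$ indices with the smallest scores $\ell_i(\alpha^{(k)})$, breaking ties arbitrarily.

### 2.3 Global Convergence Proof

Let $\alpha[p,w]$ denote $\alpha$ with its $p$th block replaced by $w$.

**Lemma 2.1.** *Let $\alpha\in\Omega$.*

*(a) If $\ell(\alpha)=0$, then $\alpha$ is a KKT point.*

*(b) If $f(\alpha)\le f(\alpha[p,w])$ for all $w\in\Omega_p$, then $\ell_p(\alpha)=0$.*

*Proof.* (a) Every term of (2.3) vanishes, so $v_i=\max_sF_{i,s}(\alpha)$ and $u_{i,r}=v_i-F_{i,r}(\alpha)$ satisfy (2.2).

(b) Otherwise some term of $\ell_p(\alpha)$ is negative, so $\alpha_{p,r}<\delta_{y_p,r}$ and $F_{p,r}(\alpha)<F_{p,s}(\alpha)$ for some $r,s$. Raise $\alpha_{p,r}$ and lower $\alpha_{p,s}$ by the same small amount. This keeps $\alpha_p$ in $\Omega_p$ by the first inequality and decreases $f$ by the second, a contradiction. □

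**Theorem 2.2.** *Let $\{\alpha^{(k)}\}$ be generated by Algorithms 1 and 2 with $n_{\mathcal B}\ge1$. If the sequence is finite, it ends at a KKT point of (2.1). If it is infinite, each of its accumulation points is a KKT point of (2.1).*

*Proof.* A finite sequence ends with $\ell=0$, so Lemma 2.1(a) applies.

Let $\bar\alpha$ be an accumulation point of an infinite sequence. Then $\bar\alpha\in\Omega$, and $f(\bar\alpha)\le f(\alpha^{(k)})$ for all $k$ because these values are nonincreasing. For each $k\ge1$, the set $\mathcal B^{(k)}$ contains an index of smallest score. As there are finitely many indices, we can take a subsequence converging to $\bar\alpha$ on which this index is always the same $p$. For any $w\in\Omega_p$, Step 1 gives, along this subsequence,

$$f(\bar\alpha)\ \le\ f(\alpha^{(k+1)})\ \le\ f(\alpha^{(k)}[p,w])\ \longrightarrow\ f(\bar\alpha[p,w]). \tag{2.4}$$

Thus $\ell_p(\bar\alpha)=0$ by Lemma 2.1(b). By continuity $p$ still has the smallest score at $\bar\alpha$, so

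$$0=\ell_p(\bar\alpha)\le\ell_i(\bar\alpha)\le0\qquad\forall\, i. \tag{2.5}$$

By Lemma 2.1(a), $\bar\alpha$ is a KKT point. □

Theorem 2.3 of [8] is the special case in which the kernel satisfies Mercer's condition. The proof above uses only that $f$ is continuously differentiable. It therefore also covers indefinite kernels, and any other $C^1$ objective function with the same constraints.

## 3 The Practical Working Set Selection Rule

The implementation in [8, Algorithm 4] stops when $\|\ell(\alpha^{(k)})\|_\infty\le\beta\epsilon$. Otherwise it forms the working set for the next subproblem from the $n_N$ indices of smallest current score, where $1\le n_N\le n_{\mathcal B}$, together with some indices of the previous working set. The following statement contains [8, Corollary 4.1].

**Corollary 3.1.** *Let Algorithm 1 use the practical rule. If $\epsilon=0$, the conclusions of Theorem 2.2 hold. If $\epsilon>0$, the method stops after finitely many iterations.*

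*Proof.* Each selected working set still contains an index of smallest score, which is the only property of it used above. This settles the case $\epsilon=0$. If $\epsilon>0$, an infinite sequence would have an accumulation point in the compact set $\Omega$, and $\ell$ would vanish there by (2.4) and (2.5). By continuity, an iterate close to that point would pass the stopping test, a contradiction. □

## 4 Comparison with Earlier Proofs

The shortest earlier route to the theorem that we know goes through the block descent inequality

$$f(\alpha^{(k+1)})\le f(\alpha^{(k)})+t\,\ell_p(\alpha^{(k)})+Ct^2\qquad\forall\, t\in[0,1],\ p\in\mathcal B^{(k)}, \tag{4.1}$$

with $C>0$ independent of the iterate; see the proof of [8, Lemma 2.2] and [9, Section 2.4]. Like our proof, this route uses Lemma 2.1(a) and the continuity of $\ell$. It also has three further steps:

1. Construct, at every iterate, a feasible direction whose slope is $\ell_p$.
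2. Bound the lengths of these directions and the curvature along them, to obtain $C$.
3. Choose the steplength $t$ and deduce from (4.1) that the scores tend to zero.

Our proof replaces these steps by the sign check in Lemma 2.1(b) and the two limits (2.4) and (2.5). It involves no linear program, norm bound, second order term, steplength formula or series.

The estimate is not implicit in our argument either, since the argument applies where (4.1) is false. Take $l=1$, $m=2$, $y_1=1$ and the $C^1$ function $f(\alpha)=|\alpha_{1,1}-\frac12|^{3/2}$. At the feasible point with $\alpha_{1,1}=\frac12+x$, where $x>0$ is small, we have $\ell_1=-\frac32\sqrt{x}\,(\frac12+x)$. Inequality (4.1) with $t=|\ell_1|/(2C)$ would force a decrease of at least $\ell_1^2/(4C)\ge 9x/(64C)$. The largest possible decrease is $x^{3/2}$, so no constant $C$ works for all starting points.

For the quadratic problem (2.1), inequality (4.1) does have the advantage of yielding an iteration bound. Our proof gives no such bound, and the theorem of [8] asserts none.

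## 5 Conclusions

The global convergence of Niu and Yuan's method follows from two facts. A block that is selected infinitely often along a convergent subsequence is optimal at the limit, and a block with the smallest score along that subsequence has the smallest score at the limit. Together they prove the theorem for both selection rules and all working set sizes, without Mercer's condition and without a sufficient decrease estimate.

## References

[1] A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Mathematical Programming*, 167:37–73, 2018.

[2] B. Chen, S. He, Z. Li, and S. Zhang. Maximum block improvement and polynomial optimization. *SIAM Journal on Optimization*, 22(1):87–107, 2012.

[3] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

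[4] I. V. Konnov. An adaptive partial linearization method for optimization problems on product sets. arXiv:1605.01971, 2016.

[5] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *Proceedings of ICML*, 2013. arXiv:1207.4747.

[6] N. List and H. U. Simon. A general convergence theorem for the decomposition method. In *Proceedings of COLT*, 2004.

[7] N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

[8] L. Niu and Y. Yuan. A parallel decomposition algorithm for training multiclass kernel-based vector machines. *Optimization Methods and Software*, 26, 2011.

[9] A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. K. Dokania, and S. Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. In *Proceedings of ICML*, 2016. arXiv:1605.09346.

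[10] M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013. arXiv:1209.2385.

[11] W. I. Zangwill. *Nonlinear Programming: A Unified Approach.* Prentice-Hall, 1969.
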